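# The renewal equation alone identifies the reporting probability of underreported disease surveillance counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time series models for infectious disease counts the reporting probability is usually fixed from external sources, because different values can produce the same means, variances and autocorrelations. We prove that it is determined by the distribution of the reported counts if the conditional mean of the true counts follows an epidemic renewal equation. No conditional distribution or variance function has to be specified. The result holds for an arbitrary unknown serial interval distribution, and also for endemic-epidemic models with unknown time-varying parameters. The reason is that binomial thinning always destroys the renewal equation. For stationary counts we construct a consistent estimator of the reporting probability, the effective reproductive number and the serial interval distribution. With a parametric serial interval it is asymptotically normal at rate $T^{-1/2}$, except for one explicit family. For the Poisson autoregression, which belongs to this family, we prove a local minimax lower bound of order $T^{-1/4}$.

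## 1 Introduction

Routine surveillance registers only part of the cases of an infectious disease, and measuring this part usually takes a separate study (Gibbons et al., 2014). The missing cases also distort what can be learned about transmission. They weaken the autocorrelation of the counts and so bias estimates of the effective reproductive number. It is therefore important to know whether the reported counts themselves determine the reporting probability.

Existing positive answers rely on specific models. Fernández-Fontelo et al. (2016) estimate reporting parameters in a hidden INAR(1) process, but Bracher (2019) showed that this depends on the assumed lag structure. Slater and Bebeziqi (2025) identify the reporting probability of a first-order Poisson autoregression from its moments and point to an extension to finitely many lags. This parallels results on autoregressions observed with noise (Pagano, 1974). Baldassarri et al. (2026) use moments for a partially observed Poisson branching process, and Fingold and Slater (2026) address computation in thinned count autoregressions.

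Bracher and Held (2021) found the obstacle to going further. In the endemic-epidemic (EE) class (Held et al., 2005) with a geometric serial interval, every underreported process has the same second-order properties as a fully reported one. They note that the two distributions differ, but conclude that the reporting probability must be supplied externally. Indeed, an estimate based on higher moments would seem to rest on the negative binomial distribution, which is chosen for convenience. The part of the model with an epidemiological justification is its conditional mean, the renewal equation (Fraser, 2007; Cori et al., 2013).

Our main contribution is to show that this part is enough. The Gaussian analogue is false, since a Gaussian autoregression with added Gaussian noise again has a linear conditional mean. Reiersøl's (1950) theorem on errors in variables thus suggests that some count distributions should be exceptional too. So do characterizations of conjugate priors by linear posterior means (Diaconis and Ylvisaker, 1979; Dytso et al., 2020). We prove that there are no exceptions. Like Dytso et al., we turn linearity into a differential equation for a generating function. They assume linearity for every latent coordinate, whereas we have only one linear forecast at each time.

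Section 2 defines the model and states the identification results. Section 3 treats estimation from a single time series, and Section 4 discusses limitations. The longer proofs are in Appendices A–C.

## 2 Methodology

### 2.1 Model definition

Let $X_t\in\{0,1,\dots\}$ be the number of cases in period $t\in\mathbb Z$, with history $\mathbf X_{<t}$. We assume the renewal equation
$$
\lambda_t=E(X_t\mid \mathbf X_{<t})=\nu_t+\sum_{j<t}\phi_{tj}X_j ,\tag{1}
$$
where $\nu_t$ and $\phi_{tj}\ge0$ are unknown constants. Write $\mu_t=EX_t$, $\varepsilon_t=X_t-\lambda_t$ and $\sigma_t^2=E\varepsilon_t^2$. Throughout we require
$$
\inf_t\nu_t>0,\qquad \sup_t EX_t^2<\infty,\qquad \sigma_t^2>0\ \text{ for all }t.\tag{2}
$$
The conditional distribution of $X_t$ is otherwise unrestricted, and it may depend on time and on the entire history. In particular, cases need not transmit independently of each other.

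The reported counts arise by binomial thinning. Given $X$, they are independent with
$$
Y_t\mid X\sim\operatorname{Bin}(X_t,\pi),\qquad 0<\pi\le1 .
$$
We write $Y=\pi\circ X$.

### 2.2 Effective reproductive number and serial interval distribution

We consider two types of process satisfying (1) and (2).

**Type A (general serial interval).** Here $\phi_{tj}=\phi_{t-j}$ and $R_{\rm eff}=\sum_{d\ge1}\phi_d>0$. The serial interval distribution $(\phi_d/R_{\rm eff})_{d\ge1}$ is arbitrary and may have gaps or unbounded support. The endemic term $\nu_t$ may vary over time. Taking expectations and infima in (1) shows that $R_{\rm eff}<1$.

**Type B (time-varying EE model).** Here $\phi_{t,t-1}=\phi_t$ and $\phi_{tj}=\kappa_t\phi_{t-1,j}$ for $j<t-1$, so that
$$
\lambda_t=(\nu_t-\kappa_t\nu_{t-1})+\phi_tX_{t-1}+\kappa_t\lambda_{t-1}.\tag{3}
$$
We require $\inf_t\phi_t>0$ and $0\le\kappa_t\phi_{t-1}\le\phi_t$. The last inequality says that the most recent count has the largest weight. No periodicity or smoothness is assumed, and the reproductive number may temporarily exceed one.

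The second-order stationary model of Bracher and Held (2021) with $\phi>0$ is of both types, with $\phi_{tj}=\phi\kappa^{t-j-1}$ and $R_{\rm eff}=\phi/(1-\kappa)$.

### 2.3 Identifiability of the reporting probability

**Theorem 1.** *Let $0<p<1$ and $Y=p\circ X$.*

*(a) If $X$ is of type A, there are no real numbers $\nu_t'$ and $\phi_d'$ with $\sum_d|\phi_d'|<\infty$ such that $E(Y_t\mid\mathbf Y_{<t})=\nu'_t+\sum_{d\ge1}\phi'_dY_{t-d}$ for all $t$.*

*(b) If $X$ is of type B, then $Y$ is not of type B.*

The proof is in Appendix A. Linear conditional means for both $X$ and $Y$ would give a first-order partial differential equation for the generating function of $X$. For type A, this equation forces the serial interval to be geometric, up to a change of time unit. In the geometric case it can have formal solutions. We show that a solution which is a probability distribution must be mixed Poisson, and that one of its intensities would then have a negative weighted mean.

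**Theorem 2.** *Let $X$ and $X'$ both be of type A or both of type B. If $\pi\circ X$ and $\pi'\circ X'$ have the same distribution, then $\pi=\pi'$. Moreover, $X$ and $X'$ have the same distribution and the same coefficients in (1).*

*Proof.* We may assume $\pi\le\pi'$. Put $p=\pi/\pi'$, so that $\pi\circ X$ is distributed as $\pi'\circ(p\circ X)$. Thinning with probability $\pi'$ substitutes $1-\pi'+\pi'z$ for each argument $z$ of a generating function, so it is injective on distributions. Hence $X'$ is distributed as $p\circ X$, and Theorem 1 gives $p=1$.

Subtracting the two versions of (1) shows that $\sum_{j<t}(\phi_{tj}-\phi'_{tj})X_j$ is constant. If $j$ were the largest index with a non-zero coefficient, this sum would have non-zero covariance with $\varepsilon_j$. So all coefficients agree. ∎

Thus the reported counts determine the distribution of the true incidence, the reproductive number and the serial interval. Some transmission is necessary for this, since independent Poisson counts remain so after thinning.

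## 3 Inference

We now observe $Y_1,\dots,Y_T$ and assume that $X$ is of type A, stationary and ergodic, with $\nu_t=\nu$ and $\sum_d d\phi_d<\infty$.

### 3.1 Estimating equations for the reported counts

Let $\theta=(r,v,f)$ be a candidate for $\theta_0=(\pi,\pi\nu,(\phi_d))$. For $z\in(0,1]^k$, extended by $z_d=1$ for $d>k$, define
$$
g_t(z,\theta)=\Big\{Y_t-v-\sum_{d\ge1}f_d\,\frac{1-r+rz_d}{z_d}\,Y_{t-d}\Big\}\prod_{d=1}^k z_d^{Y_{t-d}} .
$$
This is a corrected score in the sense of Nakamura (1990). With $s_d=1-\pi+\pi z_d$, the binomial generating function and its derivative give
$$
E\{g_t(z,\theta_0)\mid X\}=\pi\varepsilon_t\prod_{d=1}^k s_d^{X_{t-d}},\tag{4}
$$
so $Eg_t(z,\theta_0)=0$ for all $z$.

These equations can have a second solution. If $X$ is conditionally Poisson with $\phi_d=\phi\kappa^{d-1}$, they are also solved by $r=\pi\phi/(\phi+\kappa)$, $v=\pi\nu(1-\kappa)$ and $f=(\phi+\kappa,0,0,\dots)$. The argument behind Theorem 1 shows, however, that *the true solution is always the one with the largest $r$*.

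We build this rule into a generalized method of moments (Hansen, 1982). Enumerate all rational vectors $z^{(i)}\in(0,1]^{k_i}$ of all lengths. Choose weights $\omega_i>0$ with $\sum_i\omega_i=1$ and $\sum_i\omega_ik_i^2<\infty$, and let $\mathcal H$ be the Hilbert space with norm $\|x\|^2=\sum_i\omega_ix_i^2$. Put $g_t(\theta)=(g_t(z^{(i)},\theta))_i$ and $m(\theta)=Eg_t(\theta)$. Let $m_T(\theta)$ be the average of $g_1(\theta),\dots,g_T(\theta)$, computed with $Y_t=0$ for $t\le0$. We define
$$
\hat\theta=(\hat\pi,\hat v,\hat f)\in\operatorname*{arg\,min}_{\theta\in[0,2]\times[0,B]\times\mathcal F}\ \big\{\|m_T(\theta)\|^2-T^{-3/4}r\big\}.\tag{5}
$$
Here $B>\pi\nu$, and $\mathcal F$ is a compact subset of $\ell^1$ containing $(\phi_d)$. A nonparametric choice is the set of all $f\ge0$ with $\sum_d df_d$ at most a given constant. Allowing $r>1$ makes complete reporting an interior point.

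### 3.2 Consistency and asymptotic normality

We call $\mathcal F$ *parametric* if it is the image of a compact Euclidean set under a continuous injection $\vartheta\mapsto f(\vartheta)$ with the following properties. The true value $\vartheta_0$ is an interior point, and near it the map is continuously differentiable with injective derivative. Examples are geometric weights and free weights on finitely many lags.

We call $X$ a *Katz autoregression* if only one $\phi_d$ is non-zero and, for a constant $\zeta<1$,
$$
(x+1)\Pr(X_t=x+1\mid\mathbf X_{<t})=\{(1-\zeta)\lambda_t+\zeta x\}\Pr(X_t=x\mid\mathbf X_{<t}),\qquad x\ge0.\tag{6}
$$
The conditional distribution is then Poisson, binomial or negative binomial with a constant ratio of variance to mean (Katz, 1965).

**Theorem 3.** *(a) The estimator $\hat\theta$ converges in probability to $\theta_0$ in $\mathbb R^2\times\ell^1$. In particular, $\hat\pi$ and $\sum_d\hat f_d$ are consistent for $\pi$ and $R_{\rm eff}$.*

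*(b) If $\mathcal F$ is parametric and $X$ is not a Katz autoregression, then*
$$
\sqrt T\,(\hat\pi-\pi,\ \hat v-\pi\nu,\ \hat\vartheta-\vartheta_0)\ \xrightarrow{d}\ N\{0,(J^*J)^{-1}\Omega(J^*J)^{-1}\}.
$$
*Here $J$ is the derivative of $m$ with respect to $(r,v,\vartheta)$ at the truth, and $\Omega=\sum_{t\in\mathbb Z}\operatorname{Cov}\{J^*g_0(\theta_0),J^*g_t(\theta_0)\}$.*

The proof, in Appendix B, needs no mixing condition and no moments beyond the second. The invertibility of $J^*J$ is part of the conclusion. A conditional variance $\lambda_t+\psi\lambda_t^2$ with $\psi>0$ is incompatible with (6). Part (b) therefore covers the negative binomial model of Bracher and Held (2021), although the estimator makes no use of that distribution.

### 3.3 A slower rate for the Poisson autoregression

The exception in Theorem 3(b) cannot be removed by choosing another estimator.

**Theorem 4.** *Let $X$ be stationary with $X_t\mid\mathbf X_{<t}\sim\operatorname{Poi}(\nu+\phi X_{t-1})$, where $0<\phi<1$, and let $0<\pi<1$. There is a $c>0$ with the following property. For all large $T$ there are a stationary ergodic process $X'$ of type A with two lags and a reporting probability $\pi'$ such that any estimator of the reporting probability has error at least $cT^{-1/4}$, with probability at least $1/4$, under $(X,\pi)$ or under $(X',\pi')$. The same holds for $R_{\rm eff}$.*

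The proof is in Appendix C. Such rates are known from parametric models with singular information (Rotnitzky et al., 2000). The usual rate for moment estimators in this model thus depends on trusting its specification.

## 4 Discussion

We have shown that the renewal equation identifies the reporting probability despite second-order equivalence. For stationary counts, both this probability and the effective reproductive number can be estimated consistently without specifying the serial interval or the conditional distribution.

The estimation results are asymptotic, and we have not studied finite-sample performance. The simulations of Bracher and Held (2021) and Theorem 4 both suggest that long series may be needed, so external information remains valuable. With unrestricted time-varying parameters, Theorem 2 concerns the distribution of the process, and estimation from one series would need further structure.

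Our proofs use independent reporting with a constant probability. They do not cover temporal aggregation, multivariate counts, or a time-varying reproductive number combined with a general serial interval.

## Appendix A: Proof of Theorem 1

### A.1 Differential equations for the generating function

For $s=(s_j)_{j\le n}$ with entries in $[0,1]$, let
$$
G_n(s)=E\prod_{j\le n}s_j^{X_j}.
$$
By (2), its first and second partial derivatives are uniformly bounded. Equation (1) gives
$$
E\Big(X_{n+1}\prod_{j\le n}s_j^{X_j}\Big)=\nu_{n+1}G_n+\sum_{j\le n}\phi_{n+1,j}\,s_j\,\partial_jG_n.\tag{7}
$$

Let $\mathcal V_n$ be the vector space of sequences $U=(U_j)_{j\le n}$ of real affine functions such that $\sum_j(|U_j(0)|+|U_j(1)|)<\infty$ and, for some constant $c$,
$$
\sum_{j\le n}U_j(s_j)\,\partial_jG_n(s)=c\,G_n(s).\tag{8}
$$
It suffices to check (8) when finitely many $s_j$ range over a dense subset of an interval and the rest equal one. Both sides are then power series, and dominated convergence extends the identity to all $s$. We write $U_j'$ for the slope of $U_j$.

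**Lemma 1.** *Let $U,W\in\mathcal V_n$.*

*(i) The sequence $(SU)_j(s)=U_j(s)+U_n(1)\phi_{nj}s$, $j<n$, belongs to $\mathcal V_{n-1}$.*

*(ii) For $j\le n$,*
$$
\sum_{i\le n}U_i(1)\operatorname{Cov}(X_i,X_j)=U_j(0)\mu_j,\tag{9}
$$
*and*
$$
U_n(1)\sigma_n^2=U_n(0)\mu_n-\sum_{j<n}\phi_{nj}U_j(0)\mu_j.\tag{10}
$$

*(iii) If all $U_j(1)$ vanish, or all $U_j(0)$ vanish, then $U=0$.*

*(iv) The functions $w_j=W_jU_j'-U_jW_j'$ are constant, and $w\in\mathcal V_n$.*

*Proof.* For (i), set $s_n=1$ in (8) and use (7). Differentiating (8) gives
$$
\sum_iU_i(s_i)\,\partial_i\partial_jG_n+U_j'\,\partial_jG_n=c\,\partial_jG_n.\tag{11}
$$
At $s=\mathbf 1$ we have $c=\sum_iU_i(1)\mu_i$ and $\partial_i\partial_jG_n=EX_iX_j-1_{\{i=j\}}\mu_j$, which yields (9). Computing the covariance of $\sum_iU_i(1)X_i$ with $\varepsilon_n$ from (9) gives (10).

The first case of (iii) follows from (9). In the second case, (10) gives $U_n=0$, and we repeat the argument with $SU$. For (iv), multiply (11) by $W_j(s_j)$, sum over $j$, and subtract the same identity with $U$ and $W$ exchanged. This leaves $\sum_jw_j\partial_jG_n=0$. ∎

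**Lemma 2.** *Let $Y=p\circ X$ and $q=1-p\in(0,1)$. Suppose $E(Y_t\mid\mathbf Y_{<t})=\nu_t'+\sum_{j<t}\phi'_{tj}Y_j$ for all $t$, with absolutely summable coefficients. Then*
$$
V^n_j(s)=\frac1q\Big\{\phi_{n+1,j}\,s-\phi'_{n+1,j}\,\frac{s-q}{p}\Big\}\tag{12}
$$
*defines an element $V^n\in\mathcal V_n$, and $V_j^n(q)=\phi_{n+1,j}$.*

*Proof.* With $s_j=q+pz_j$, the generating function of $(Y_j)_{j\le n}$ at $z$ is $G_n(s)$. By assumption,
$$
E\Big(Y_{n+1}\prod_{j\le n} z_j^{Y_j}\Big)=\nu'_{n+1}G_n+\sum_j\phi'_{n+1,j}(s_j-q)\,\partial_jG_n .
$$
Conditioning on $X$ shows that the left side is $p$ times (7). Subtract the two expressions. ∎

For $U\in\mathcal V_n$, let $\Phi_\tau$ be the flow of the uncoupled equations $ds_j/d\tau=U_j(s_j)$. We extend $G_n$, with values in $[0,\infty]$, to non-negative $s$ with finitely many entries above one.

**Lemma 3.** *Suppose $U_j(0)\ge0$ for all $j$, and $U_j(1)\le0$ for all but finitely many $j$. Then $G_n(\Phi_\tau s)=e^{c\tau}G_n(s)$ for all such $s$ and all $\tau\ge0$.*

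*Proof.* Choose a finite set $I$ outside which $s_j\le1$ and $U_j(1)\le0$. The flow preserves $[0,\infty)^I\times[0,1]^{I^c}$. There is a $\tau_0>0$ such that trajectories starting in $[0,1/2]^I\times[0,1]^{I^c}$ stay in the unit cube until time $\tau_0$. Along these, integrating (8) gives the claim. The chain rule is justified by truncating to finitely many coordinates and using dominated convergence.

Now fix $\tau\le\tau_0$ and the coordinates outside $I$. Each coordinate of $\Phi_\tau$ is affine with non-negative coefficients. Both sides of the claim are therefore power series in $(s_j)_{j\in I}$ with non-negative coefficients. They agree on $[0,1/2]^I$, so their coefficients agree, and the identity holds on $[0,\infty)^I$. Iteration covers all $\tau$. ∎

### A.2 An obstruction from positivity

**Lemma 4.** *Let $0\le q<1$. There is no family $V^n\in\mathcal V_n$, $n\in\mathbb Z$, written as $V^n_j(s)=\alpha_{nj}-\gamma_{nj}s$, with the following properties:*

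*(a) $V^n_j(q)=\phi_{n+1,j}$.*

*(b) $SV^n=\rho_nV^{n-1}$, and all the numbers $\rho_n$, $\alpha_{nj}$ and $a_n=V^n_n(1)$ are positive.*

*(c) $\gamma_{nj}>0$ when $n-j$ is large, and $h_{nj}=\phi_{n+1,j}/\gamma_{nj}\to0$ as $n-j\to\infty$.*

By (a), $q\gamma_{nj}=\alpha_{nj}-\phi_{n+1,j}$. For $q>0$, property (c) therefore follows from
$$
\phi_{n+1,j}/\alpha_{nj}\to0\quad\text{as }n-j\to\infty.\tag{13}
$$

*Proof.* Suppose such a family exists, and let $c_n$ be the constant of $V^n$ in (8). Whenever $\gamma_{nj}\neq0$,
$$
V^n_j(s)=\gamma_{nj}(q+h_{nj}-s).
$$
Thus Lemma 3 applies to every $V^n$. By (a) and (b), $\phi_{n+1,n}=(1-q)\alpha_{nn}+qa_n>0$, and for $j<n$,
$$
\gamma_{nj}=\rho_n\gamma_{n-1,j}+a_n\phi_{nj},\qquad \phi_{n+1,j}=(\rho_n-qa_n)\phi_{nj}.\tag{14}
$$
In particular, $\rho_n-qa_n\ge0$.

*Step 1: $X$ is mixed Poisson.* Fix a finite set $I$, and take $n\ge\max I$ so large that $\gamma_{nj}>0$ on $I$. The flow of $V^n$ satisfies, for $j\in I$,
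$$
(\Phi_\tau s)_j=(\Phi_\tau\mathbf 1)_j\,(1-p_j+p_js_j),\qquad p_j=e^{-\gamma_{nj}\tau}/(\Phi_\tau\mathbf 1)_j\in(0,1].
$$
As $\tau\to\infty$ we have $(\Phi_\tau\mathbf 1)_j\to\alpha_{nj}/\gamma_{nj}>0$, so $p_j\to0$. Let $N$ have the distribution of $X$ reweighted by $e^{-c_n\tau}\prod_{j\le n}(\Phi_\tau\mathbf 1)_j^{X_j}$. By Lemma 3 this is a probability distribution, and
$$
E\prod_{j\in I}s_j^{X_j}=E\prod_{j\in I}(1-p_j+p_js_j)^{N_j}.
$$

We now use the argument that characterizes Cox processes by thinning (Mecke, 1968). Since $E(p_jN_j)=\mu_j$, the vectors $(p_jN_j)_{j\in I}$ are tight. Any limit $(\Lambda_j)_{j\in I}$ as $\tau\to\infty$ satisfies
$$
E\prod_{j\in I}s_j^{X_j}=E\exp\sum_{j\in I}(s_j-1)\Lambda_j .
$$
This determines the law of the limit, so these laws are consistent as $I$ varies. We may thus assume that, given a process $\Lambda\ge0$, the $X_j$ are independent $\operatorname{Poi}(\Lambda_j)$. Note that $\sup_jE\Lambda_j^2<\infty$.

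*Step 2: choice of a time point.* Step 1 gives $\sigma_n^2\ge E\operatorname{Var}(X_n\mid\mathbf X_{<n},\Lambda)=\mu_n$, while (10) gives $a_n\sigma_n^2<\alpha_{nn}\mu_n$. Hence $\gamma_{nn}=\alpha_{nn}-a_n>0$, and all $\gamma_{nj}$ are positive by (14). It follows from $a_n>0$ and (14) that
$$
q+h_{nn}>1,\qquad h_{nj}=\frac{(\rho_n-qa_n)\,h_{n-1,j}}{\rho_n+a_nh_{n-1,j}}\quad(j<n).
$$
So $h_{nj}$ is a non-decreasing function of $h_{n-1,j}$, and this function does not depend on $j$. Moreover $h_{nj}\le h_{n-1,j}$, with equality only if both vanish.

We claim that for some $n$ we have $h_{nn}>h_{nj}$ for all $j<n$. Otherwise, by monotonicity and induction, an index $j_0$ maximizing $h_{0j}$ would maximize $h_{nj}$ for every $n\ge0$. Then $h_{nj_0}\ge h_{nn}>1-q$, contradicting (c). Relabel time so that the claim holds at $n=0$. By (c) we can choose $\beta$ with
$$
\sup_{j<0}h_{0j}<\beta<h_{00}.
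$$
Define
$$
L_j(s)=\phi_{1j}s+\beta V^0_j(s)=\gamma_{0j}\{\beta(q+h_{0j})-(\beta-h_{0j})s\},\qquad j\le0 .
$$
The slope of $L_0$ is positive, and all other slopes are negative. By (c) there is a $D\ge1$ such that $L_j(1)\le0$ and $q+h_{-1,j}<1$ for $j<-D$. Choose $M\ge1$ with $L_j(M)\le0$ for $-D\le j<0$.

*Step 3: an exponential moment.* From now on $s_j=1$ for $j<-D$, and $F_s=\exp\sum_{j=-D}^0(s_j-1)\Lambda_j$. We show that for some $A>0$,
$$
E\exp\Big(-A\Lambda_0+2M\sum_{j=-D}^{-1}\Lambda_j\Big)<\infty.\tag{15}
$$
Let $\Phi$ and $\Psi$ be the flows of $V^0$ and $V^{-1}$. For $(s_{-D},\dots,s_0)\in[0,1]^{D+1}$, Lemma 3 gives
$$
EF_s=e^{-c_0\tau}\,E\exp\sum_{j\le0}\{(\Phi_\tau s)_j-1\}\Lambda_j.\tag{16}
$$
In the variables $1-s_j$, both sides are Laplace transforms of probability measures on $[0,\infty)^{D+1}$. The measures therefore coincide. Hence (16) holds for all real $s_{-D},\dots,s_0$, with values in $(0,\infty]$.

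Fix $\tau'>0$ so large that $(\Psi_{\tau'}\mathbf 1)_j>q+h_{0j}$ for $-D\le j<0$. This is possible because the left side tends to $q+h_{-1,j}$. Either that limit exceeds $q+h_{0j}$, or both equal $q<1$ and the limit is approached from above.

For $\tau>0$, take $s_j=1+2M$ for $-D\le j<0$ and $s_0=(\Phi_{-\tau}\mathbf 1)_0$. Then $(\Phi_\tau s)_0=1$, and $s_0<1$ because $a_0>0$. For large $\tau$ we have
$$
0\le(\Phi_\tau s)_j\le(\Psi_{\tau'}\mathbf 1)_j\qquad\text{for all }j<0.
$$
For $j\ge-D$ this holds because $(\Phi_\tau s)_j\to q+h_{0j}$. For $j<-D$ it reads
$$
(1-q-h_{0j})(1-e^{-\gamma_{0j}\tau})\ge(1-q-h_{-1,j})(1-e^{-\gamma_{-1,j}\tau'}),
$$
which holds once $\tau\ge\tau'/\rho_0$, since $\gamma_{0j}\ge\rho_0\gamma_{-1,j}$. By (16) and Lemma 3,
$$
EF_s\le e^{-c_0\tau}G_{-1}(\Psi_{\tau'}\mathbf 1)=e^{-c_0\tau+c_{-1}\tau'}<\infty .
$$
This is (15) with $A=1-s_0$.

*Step 4: the contradiction.* Add $\beta$ times equation (8) for $V^0$ to (7) with $n=0$. In terms of $\Lambda$, the result is
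$$
E(QF_s)=E\Big[\Big\{\nu_1-\beta c_0+\sum_{j=-D}^0L_j(s_j)\Lambda_j\Big\}F_s\Big],\qquad Q=\Lambda_1-\sum_{j<-D}L_j(1)\Lambda_j\ge0.\tag{17}
$$
This holds on $[0,1]^{D+1}$, and by analyticity on $(-\infty,1)^{D+1}$. The variables $Q$ and $\Lambda_j$ are square integrable. By (15) and the Cauchy–Schwarz inequality, both sides are also analytic on the box given by $s_0<1-A/2$ and $s_j<1+M$ for $-D\le j<0$. The two boxes overlap, so (17) holds on the second as well.

Take a point of this box with $s_j=M$ for $-D\le j<0$, and with $s_0$ so negative that $L_0(s_0)\le0$. All $L_j(s_j)$ are then non-positive. Differentiating (17) $k$ times in $s_{-1}$ at this point gives
$$
0\le E(Q\Lambda_{-1}^kF_s)\le(\nu_1-\beta c_0+kL_{-1}')\,E(\Lambda_{-1}^kF_s).
$$
The last expectation is positive because $\mu_{-1}>0$. Since $L_{-1}'<0$, the right side is negative for large $k$, a contradiction. ∎

### A.3 Time-varying endemic-epidemic models

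We prove Theorem 1(b). Suppose $Y$ is of type B with parameters $\phi_t'$ and $\kappa_t'$. From (3),
$$
\operatorname{Cov}(X_n,X_{n-1})=\phi_n\operatorname{Var}X_{n-1}+\kappa_n\operatorname{Var}\lambda_{n-1}>0,
$$
$$
\operatorname{Cov}(X_{n+1},X_{n-1})=(\phi_{n+1}+\kappa_{n+1})\operatorname{Cov}(X_n,X_{n-1}).
$$
Thinning multiplies both covariances by $p^2$. Hence $\phi_t+\kappa_t=\phi_t'+\kappa_t'$, as in the moment matching of Bracher and Held (2021).

Take $V^n$ from (12). Then $\alpha_{nj}=\phi'_{n+1,j}/p$ and $a_n=(\phi_{n+1}-\phi'_{n+1})/q$. Substitution gives
$$
SV^n=\rho_nV^{n-1},\qquad\rho_n=\kappa'_{n+1}=\kappa_{n+1}+qa_n.
$$
Since $Y$ is of type B, we have $0\le\alpha_{nj}\le\alpha_{nn}$ and $\inf_n\alpha_{nn}>0$. Equation (10) then gives $a_n\sigma_n^2\ge\alpha_{nn}\nu_n$, so $\inf_na_n>0$. Hence $\rho_n>0$ and $\alpha_{nj}>0$, and properties (a) and (b) of Lemma 4 hold.

The $\phi_t$ are bounded because $\phi_t\mu_{t-1}\le\mu_t$, and so are the $\kappa_t\le\phi_t/\phi_{t-1}$. Therefore $\sup_n\kappa_{n+1}/\rho_n<1$, and
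$$
\frac{\phi_{n+1,j}}{\alpha_{nj}}=\frac{p\,\phi_{j+1}}{\phi'_{j+1}}\prod_{i=j+1}^n\frac{\kappa_{i+1}}{\rho_i}
$$
satisfies (13). This contradicts Lemma 4. ∎

### A.4 General serial interval distributions

Let $X$ be of type A. We now index by lag. Let $\mathcal V$ consist of the sequences $(U_d)_{d\ge1}$ such that $(U_{n+1-j})_{j\le n}\in\mathcal V_n$ for every $n$. By Lemma 1(i), $\mathcal V$ is invariant under
$$
(SU)_d(s)=U_{d+1}(s)+U_1(1)\phi_ds.
$$

**Lemma 5.** *If $U,W\in\mathcal V$, then $U_d$ and $W_d$ are linearly dependent for every $d$.*

*Proof.* We must show that the sequence of constants $w\in\mathcal V$ from Lemma 1(iv) vanishes. Since $R_{\rm eff}<1$, we have $X_t-\mu_t=\sum_{k\ge0}b_k\varepsilon_{t-k}$, where $\sum_k b_kz^k=(1-\sum_d\phi_dz^d)^{-1}$. The $b_k$ are non-negative and summable. The symmetric matrix
$$
C_{ij}=\operatorname{Cov}(X_i,X_j)-1_{\{i=j\}}\mu_j
$$
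is therefore a bounded operator on $\ell^2(\mathbb Z)$. It is non-zero, because $C_{t+d,t}\ge\phi_d\sigma_t^2$.

Let $(Px)_n=\sum_dw_dx_{n+1-d}$. By (9), $(PC)_{nj}=0$ for $j\le n$. Hence $(PCP^*)_{nk}=0$ for $k\le n$, and symmetry gives $PCP^*=0$. If $w\ne0$, the function $\sum_dw_dz^d$ is non-zero almost everywhere on the unit circle, as is every non-zero bounded analytic function (Rudin, 1987, Theorem 17.18). Then $P$ is injective and $P^*$ has dense range. This forces $C=0$, a contradiction. ∎

The next result, together with Lemma 2, proves Theorem 1(a). The case $q=0$ is needed for Theorem 3.

**Proposition 6.** *Let $0\le q<1$, and let $V\in\mathcal V$ satisfy $V_d(q)=\phi_d$ for all $d$. Then $q=0$ and $X$ is a Katz autoregression.*

*Proof.* Since $V\ne0$, Lemma 1(iii) gives a smallest $m$ with $a=V_m(1)\ne0$. Then
$$
(S^kV)_d=V_{d+k}\quad(0\le k<m),\qquad (S^mV)_d=V_{d+m}+a\phi_ds.
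$$
By Lemma 5, the first entry of every element of $\mathcal V$ is a multiple of $(S^{m-1}V)_1=V_m$. For every $k$, the entry $(S^kV)_1$ equals $V_{k+1}$ plus $s$ times a linear combination of $\phi_1,\dots,\phi_k$. Three facts follow.

- For $d<m$, the function $V_d$ is a multiple of $V_m$ and vanishes at one, so $V_d=0$.
- We have $\alpha=V_m(0)\ne0$. Otherwise all $V_d(0)$ would vanish, contradicting Lemma 1(iii).
- We have $\phi_m=V_m(q)\ne0$. Indeed, if $e$ is the first lag with $\phi_e>0$, then $(S^{e-1}V)_1(q)=\phi_e$.

Comparing the $m$th entries of $V$ and $S^mV$ gives $V_{2m}+a\phi_ms=\rho V_m$ for some $\rho$. Since $\alpha a\phi_m\ne0$, the functions $V_m$ and $V_{2m}$ are linearly independent. An affine function that is dependent on each of them must therefore vanish.

We claim that $U=S^mV-\rho V$ is zero. For $0<k<m$, the function $V_{m+k}=(S^kV)_m$ is dependent on $V_m$. As the $(m+k)$th entry of $V$, it is also dependent on $(S^{m-k}V)_{m+k}=V_{2m}$. So $V_{m+k}=0$, and hence $U_1=\dots=U_m=0$. Suppose $U$ had a first non-zero entry $U_e$, with $e>m$. Then
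$$
U_e=(S^{e-1}U)_1=(S^{e-m-1}U)_{m+1}.
$$
It would be dependent on both $(S^{m-1}V)_1=V_m$ and $(S^{m-1}V)_{m+1}=V_{2m}$, which is impossible. This proves the claim, that is,
$$
V_{d+m}+a\phi_ds=\rho V_d\qquad(d\ge1).\tag{18}
$$

It follows that $V_d=0$ and $\phi_d=0$ unless $m$ divides $d$. Put $\phi=\phi_m$ and $\kappa=\rho-qa$. Evaluating (18) at $q$ and at $0$ gives
$$
\phi_{km}=\phi\kappa^{k-1},\qquad V_{km}(0)=\alpha\rho^{k-1}.
$$
Thus $\kappa\ge0$, and $|\rho|<1$ by summability. Equation (10) for $S^{m-1}V$ reads
$$
a\sigma_n^2=\alpha\Big(\mu_n-\sum_{k\ge1}\phi_{km}\rho^k\mu_{n-km}\Big).
$$
The bracket is at least $\nu_n$, so $a$ and $\alpha$ have the same sign. Since $(1-q)\alpha+qa=\phi>0$, both are positive.

The subsampled process $(X_{mt})_t$ satisfies (1) and (2) with weights $\phi\kappa^{k-1}$. Setting all other arguments in (8) to one shows that $(V_{km})_{k\ge1}$ belongs to its space $\mathcal V$. If $\rho=\kappa+qa>0$, properties (a) and (b) of Lemma 4 hold for this process. We check (c) in the two possible cases.

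If $q>0$, then $\rho>\kappa$, and (13) holds. If $q=0$ and $\kappa>0$, write $\gamma_k=-V_{km}'$. Equation (18) gives
$$
\gamma_k=\kappa^{k-2}\{\kappa\gamma_1+(k-1)a\phi\},
$$
so $\gamma_k$ is eventually positive and $\phi\kappa^{k-1}/\gamma_k\to0$. Both cases contradict Lemma 4.

Hence $q=\kappa=\rho=0$. The only non-zero entries of $V$ are then $V_m=\phi-(\phi-a)s$ and $V_{2m}=-a\phi s$. Equation (8) for $S^{m-1}V$ becomes
$$
\{\phi-(\phi-a)s_n\}\,\partial_nG_n=a\nu_nG_n+a\phi s_{n-m}\,\partial_{n-m}G_n,
$$
where the constant is found by setting $s=\mathbf 1$. Comparing coefficients gives (6) with $\zeta=1-a/\phi$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Solutions of the estimating equations

Index the arguments of $G=G_{t-1}$ by lag, and put $s_d=1-\pi+\pi z_d$. Conditioning on $X$ and using (7) gives
$$
Eg_t(z,\theta)=\pi\sum_dU_d(s_d)\,\partial_dG+(\pi\nu-v)G,\qquad U_d(s)=\phi_ds-f_d\Big\{1-\frac r\pi(1-s)\Big\}.\tag{19}
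$$
So $m(\theta)=0$ implies $U\in\mathcal V$. If $r>\pi$, put $q=1-\pi/r\in(0,1)$. Then $U_d(q)=q\phi_d$, and $U/q$ contradicts Proposition 6. If $r=\pi$, all $U_d(0)$ vanish, and Lemma 1(iii) gives $\theta=\theta_0$. Therefore
$$
m(\theta)=0\ \text{ and }\ r\ge\pi\quad\Longrightarrow\quad\theta=\theta_0.\tag{20}
$$

Next suppose that the derivative of $m$ at $\theta_0$ vanishes in a direction $(\dot r,\dot v,\dot f)$. By (19), the functions $\dot U_d(s)=-\dot f_ds+\dot r\phi_d(1-s)/\pi$ form an element of $\mathcal V$. If $\dot r\neq0$, Proposition 6 applies to $\pi\dot U/\dot r$ with $q=0$, so $X$ is a Katz autoregression. If $\dot r=0$, Lemma 1(iii) gives $\dot f=0$, and then $\dot v=0$. Thus $J$ is injective under the assumptions of part (b).

### B.2 Behaviour of the sample moments

We can write $m_T(\theta)=x_T-vx_T'-A_Tf+rA_T'f$. Here $x_T,x_T'\in\mathcal H$, and $A_T,A_T'$ are linear maps from $\ell^1$ to $\mathcal H$. All their entries are bounded by $1+T^{-1}\sum_{t=1}^TY_t$. The pair $(X,Y)$ is ergodic, so each entry converges almost surely to its population value. By dominated convergence, the vectors converge in $\mathcal H$ and the uniformly bounded operators converge strongly. Hence $m_T\to m$ uniformly on the compact parameter space. In the parametric case the derivatives also converge uniformly near the truth.

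We use the following form of Gordin's (1969) theorem. Let $\xi_t$ be a stationary function of the ergodic process $(X,Y)$, adapted to $\mathcal G_t=\sigma(X_j,Y_j:j\le t)$. Suppose it has mean zero and
$$
K=\sum_{l\ge0}\|E(\xi_t\mid\mathcal G_{t-l})\|_{L^2}<\infty .
$$
Then $T^{-1/2}\sum_{t=1}^T\xi_t$ has variance at most $2K^2$ and converges to a centred normal distribution with variance $\sum_t\operatorname{Cov}(\xi_0,\xi_t)$.

Take $\xi_t=g_t(z,\theta_0)$ with $z$ of length $k$. Its $L^2$ norm is bounded uniformly in $z$. For $l>k$, the computation leading to (4) gives
$$
E(\xi_t\mid X,\mathcal G_{t-l})=\Big\{\pi\varepsilon_t-\sum_{d\ge l}\phi_d(Y_{t-d}-\pi X_{t-d})\Big\}\prod_{d=1}^ks_d^{X_{t-d}} .
$$
The term containing $\varepsilon_t$ has conditional mean zero given $\mathcal G_{t-1}$. Hence $\|E(\xi_t\mid\mathcal G_{t-l})\|_{L^2}\le C\sum_{d\ge l}\phi_d$, and $K\le Ck$, with constants independent of $z$. Replacing unobserved counts by zero changes $\sum_{t=1}^T\xi_t$ by at most $C(k+\sum_dd\phi_d)$ in $L^2$. Since $\sum_i\omega_ik_i^2<\infty$,
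$$
\|m_T(\theta_0)\|=O_P(T^{-1/2}).\tag{21}
$$
For $x\in\mathcal H$ we have $\sum_i\omega_i|x_i|k_i<\infty$, so Gordin's theorem also applies to $\langle x,g_t(\theta_0)\rangle$. By the Cramér–Wold device, $\sqrt T\,J^*m_T(\theta_0)\to N(0,\Omega)$ in distribution.

### B.3 Behaviour of the estimator

Comparing the criterion (5) at $\hat\theta$ and $\theta_0$, and using (21), we obtain
$$
\hat\pi\ge\pi-O_P(T^{-1/4}),\qquad\|m_T(\hat\theta)\|^2=O_P(T^{-3/4}).
$$
The function $\|m(\theta)\|+\max(\pi-r,0)$ therefore tends to zero in probability at $\hat\theta$. It is continuous on a compact set, and by (20) it vanishes only at $\theta_0$. This proves (a).

For (b), write $\eta=(r,v,\vartheta)$. By (a), $\hat\eta$ is consistent, and it is an interior point with probability tending to one. The first-order condition then reads
$$
\{J+o_P(1)\}^*\big[m_T(\theta_0)+\{J+o_P(1)\}(\hat\eta-\eta_0)\big]=O(T^{-3/4}).
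$$
Since $J^*J$ is invertible, (21) gives
$$
\sqrt T(\hat\eta-\eta_0)=-(J^*J)^{-1}\sqrt T\,J^*m_T(\theta_0)+o_P(1).
$$
This proves (b). ∎

## Appendix C: Proof of Theorem 4

Let $\delta>0$ be small. Put $p=1-\delta$, $Z=p\circ X$ and $N_t=X_t-Z_t$. Given the past, $Z_t$ and $N_t$ are independent Poisson variables with means $p\lambda_t$ and $\delta\lambda_t$. Constants $C$ below depend only on $\nu$ and $\phi$.

*The alternative.* Let $K(y,x)$ be the mixture of $\operatorname{Poi}\{p(\nu+\phi y+\phi N)\}$ over $N\sim\operatorname{Poi}\{\delta(\nu+\phi x)\}$. Let $X'$ be the chain with transition law $K(X'_{t-1},X'_{t-2})$. It is a subcritical two-type branching process with immigration, and its offspring and immigration laws have all moments. We take its stationary ergodic version, which is of type A with
$$
\phi'_1=p\phi,\qquad\phi'_2=p\delta\phi^2,\qquad R'_{\rm eff}\le\phi-\delta\phi(1-\phi).
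$$
Put $\pi'=\pi/p$, so that $\pi+\pi\delta\le\pi'\le1$ for small $\delta$. The two reported series are distributed as $\pi'\circ Z$ and $\pi'\circ X'$. It therefore suffices to compare $Z$ and $X'$.

*One-step divergence.* Fix $t\ge3$ and let $\mathcal Z=\sigma(Z_1,\dots,Z_{t-1})$. Split $N_{t-1}$ into conditionally independent Poisson variables with means $\delta(\nu+\phi Z_{t-2})$ and $\delta\phi N_{t-2}$, and call the second one $H$. Given $\mathcal Z$, the law of $Z_t$ is $\sum_iw_iK_i$, where
$$
w_i=\Pr(H=i\mid\mathcal Z),\qquad K_i=K(Z_{t-1},Z_{t-2})*\operatorname{Poi}(p\phi i).
$$
The law $K_0$ has $\operatorname{Poi}(p\nu)$ as a convolution factor. The data processing inequality thus gives $\chi^2(K_i\|K_0)\le e^{\phi^2i^2/\nu}-1$ and $\operatorname{KL}(K_i\|K_0)\le\phi^2i^2/\nu$. Separate the terms $i\ge3$ by convexity, and bound the divergence of the remaining mixture by its $\chi^2$ divergence. This gives
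$$
\operatorname{KL}\Big(\sum_iw_iK_i\,\Big\|\,K_0\Big)\le C\frac{(w_1+w_2)^2}{w_0+w_1+w_2}+C\sum_{i\ge3}i^2w_i\le C(w_1+w_2)^2+C\sum_{i\ge3}i^2w_i.\tag{22}
$$
The last sum has expectation at most $CE\{H(H-1)(H-2)\}=C\delta^3\phi^3EN_{t-2}^3=O(\delta^4)$.

For the first term we use $w_1+w_2\le\delta\phi E(N_{t-2}\mid\mathcal Z)$. Enlarge $\mathcal Z$ to $\mathcal A$ by adding $\mathbf X_{<t-2}$ and $X_{t-1}$, and put $b=\nu+\phi Z_{t-2}$. By Bayes' formula,
$$
\Pr(N_{t-2}=i\mid\mathcal A)\ \propto\ \frac{(\delta\lambda_{t-2})^i}{i!}\,e^{-\phi i}(b+\phi i)^{X_{t-1}}.
$$
Comparing successive terms gives $E(N_{t-2}\mid\mathcal A)\le\delta\lambda_{t-2}(1+\phi/b)^{X_{t-1}}$. Given the past, $X_{t-1}$ is $\operatorname{Poi}(b+\phi N_{t-2})$ with $b\ge\nu$. Therefore
$$
E\big[E(N_{t-2}\mid\mathcal A)^2\big]\le\delta^2E\big(\lambda_{t-2}^2e^{C(1+N_{t-2})}\big)\le C\delta^2E\big(\lambda_{t-2}^2e^{C\delta\lambda_{t-2}}\big)=O(\delta^2).
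$$
The last step uses that $X_t$ has an exponential moment. To see this, start the chain at zero, iterate $E(e^{uX_t}\mid X_{t-1})=\exp\{(e^u-1)(\nu+\phi X_{t-1})\}$ for small $u$, and apply Fatou's lemma. By Jensen's inequality, the expectation of (22) is thus $O(\delta^4)$, uniformly in $t$.

*Conclusion.* By the chain rule and Pinsker's inequality, $(Z_1,\dots,Z_T)$ is within total variation distance $C\sqrt T\delta^2$ of the chain with kernel $K$ started from $(Z_1,Z_2)$. As $\delta\to0$, the laws of $(Z_1,Z_2)$ and $(X'_1,X'_2)$ both converge in total variation to that of $(X_1,X_2)$. For $X'$ this holds because the laws are tight on a countable set, and every limit is invariant for the limiting chain, whose invariant law is unique.

Take $\delta=c_0T^{-1/4}$ with $c_0$ small. For large $T$, the two reported series are then at total variation distance at most $1/2$. The error probabilities of any test between them thus sum to at least $1/2$. Their reporting probabilities and reproductive numbers differ by at least a constant times $T^{-1/4}$, and the theorem follows. ∎

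## References

Baldassarri, S., Mandjes, M. and Wang, J. (2026). Parameter inference for partially observed branching processes. arXiv:2607.08157.

Bracher, J. (2019). Comment on "Under-reported data analysis with INAR-hidden Markov chains". *Statistics in Medicine* 38, 893–898.

Bracher, J. and Held, L. (2021). A marginal moment matching approach for fitting endemic-epidemic models to underreported disease surveillance counts. *Biometrics* 77, 1202–1214.

Cori, A., Ferguson, N. M., Fraser, C. and Cauchemez, S. (2013). A new framework and software to estimate time-varying reproduction numbers during epidemics. *American Journal of Epidemiology* 178, 1505–1512.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* 7, 269–281.

Dytso, A., Fauß, M. and Poor, H. V. (2020). The vector Poisson channel: on the linearity of the conditional mean estimator. arXiv:2003.08967.

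Fernández-Fontelo, A., Cabaña, A., Puig, P. and Moriña, D. (2016). Under-reported data analysis with INAR-hidden Markov chains. *Statistics in Medicine* 35, 4875–4890.

Fingold, J. and Slater, J. J. (2026). Sequential importance sampling for thinned count autoregressions via latent Gaussian transformations. arXiv:2608.14898.

Fraser, C. (2007). Estimating individual and household reproduction numbers in an emerging epidemic. *PLoS ONE* 2, e758.

Gibbons, C. L. et al. (2014). Measuring underreporting and under-ascertainment in infectious disease datasets: a comparison of methods. *BMC Public Health* 14, 147.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Mathematics Doklady* 10, 1174–1176.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1029–1054.

Held, L., Höhle, M. and Hofmann, M. (2005). A statistical framework for the analysis of multivariate infectious disease surveillance counts. *Statistical Modelling* 5, 187–199.

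Katz, L. (1965). Unified treatment of a broad class of discrete probability distributions. In Patil, G. P. (ed.), *Classical and Contagious Discrete Distributions*, 175–182.

Mecke, J. (1968). Eine charakteristische Eigenschaft der doppelt stochastischen Poissonschen Prozesse. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 11, 74–81.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77, 127–137.

Pagano, M. (1974). Estimation of models of autoregressive signal plus white noise. *Annals of Statistics* 2, 99–108.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* 6, 243–284.

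Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.

Slater, J. J. and Bebeziqi, S. G. (2025). Modelling under-reported data: pitfalls of naïve approaches and a new statistical framework for epidemic curve reconstruction. arXiv:2509.10668.
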